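# Cell-by-cell improvement under order restrictions on both rows and columns of a matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** For normal means in a simple order, Lee (1981) proved that the restricted maximum likelihood estimator has smaller mean squared error than the sample mean in every coordinate. The property fails for general order restrictions, and this has motivated alternative estimators for matrices with ordered rows and columns. We prove that it holds for every balanced matrix with a simple order on its rows and columns, whatever the size of the matrix and whatever the true means. We also prove that centering the usual fixed-width interval at the restricted estimator increases coverage in every cell, at every confidence level of 80% or more. The coverage result extends to all order restrictions at sufficiently high levels. For equal variances, a half-width of $\sqrt{2\log(4D)}$ standard errors suffices when each parameter has at most $D$ immediate neighbors on either side, and this threshold is asymptotically sharp. Examples show that the matrix results fail for proportional but unbalanced designs, and that the coverage result fails at low confidence levels.

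## 1. Introduction

An experiment with two ordered factors, such as dose and duration of exposure, leads to an $I\times J$ matrix of means $\theta$ that is nondecreasing along each row and each column. For normal data the restricted maximum likelihood estimator (RMLE) $\theta^*$ is the isotonic regression of the matrix $\hat\theta$ of sample means (cf. Dykstra and Robertson [5] and Robertson et al. [16]). Being a projection, it never increases the total weighted squared error. Conclusions are usually drawn about particular treatment combinations, however, and a smaller total gives no protection to an individual cell.

For a simple order the matter is settled. Lee [14] showed that the RMLE reduces the mean squared error of each coordinate, and Kelly [13] showed that it reduces each absolute error stochastically. For the simple tree order, Lee [15] found that the RMLE of the control mean can be much worse than the sample mean. Hwang and Peddada [11] studied the corresponding failure of confidence intervals, introduced alternative estimators, and obtained domination results for tree, umbrella and loop orders. Teoh et al. [19] cited these failures as a reason to look beyond the RMLE for matrices. They proposed an estimator built from row and column operations, and used simulation to compare its total risk with that of $\hat\theta$.

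Later work gives rates of convergence for the RMLE under total loss (Chatterjee et al. [3] and Han et al. [10]) and risk bounds for block estimators (Fokianos et al. [8] and Deng and Zhang [4]). Such bounds do not decide whether an individual sample mean is improved. Exact componentwise comparisons have also been developed further for two ordered parameters (cf. Garg and Misra [9]). We know of no result deciding whether Lee's theorem holds for matrices of arbitrary size.

We show that it does hold in balanced designs. If the $\hat\theta_{ij}\sim N(\theta_{ij},\sigma^2)$ are independent and $IJ>1$, then for every ordered $\theta$ and every cell,

$$(1.1)\qquad E(\theta^*_{ij}-\theta_{ij})^2<\sigma^2,$$

$$(1.2)\qquad P(|\theta^*_{ij}-\theta_{ij}|\le c\sigma)>P(|\hat\theta_{ij}-\theta_{ij}|\le c\sigma)\quad\text{for all }c\ge1.28.$$

In Section 2 we use Gaussian isoperimetry to obtain a sufficient condition for (1.1) that is free of $\theta$ and applies to any order restriction. We then verify it for all matrices at once by bounding a maximum over Young diagrams. This step uses the values of explicit series at ten points, and no simulation. In Section 3 we prove a coverage theorem for arbitrary order restrictions and deduce (1.2). Section 4 illustrates the limits of these results, and Section 5 contains concluding remarks.

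## 2. Mean squared error under order restrictions

### 2.1. Notations and a brief review

Throughout, $Z$ is standard normal with density $\phi$ and distribution function $\Phi$. We write $\bar\Phi=1-\Phi$, $\phi_0=\phi(0)$ and $x^\pm=\max(\pm x,0)$.

Let $\mathcal P$ be a finite partially ordered set. Let $\hat\theta_u\sim N(\theta_u,1/w_u)$, $u\in\mathcal P$, be independent, where $\theta$ is *isotonic*, that is, $\theta_u\le\theta_{u'}$ whenever $u\preceq u'$. The design is *balanced* if the weights $w_u$ are equal. The RMLE is given by the formula (Robertson et al. [16], Chapter 1)

$$(2.1)\qquad \theta^*_v=\max_{U\ni v}\ \min_{V\ni v}\ \frac{\sum_{u\in U\cap V}w_u\hat\theta_u}{\sum_{u\in U\cap V}w_u},$$

where $U$ ranges over upper sets and $V$ over lower sets. In particular, $\theta_v^*$ is nondecreasing in each observation, and adding a constant to all observations adds that constant to $\theta_v^*$.

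Fix $v$. After a change of location and scale we may assume $\theta_v=0$ and $w_v=1$. Put

$$Z_u=\hat\theta_u-\theta_u,\qquad X=\hat\theta_v=Z_v,\qquad \xi=\theta_v^*.$$

Let $\mathcal S_v$ be the family of sets $U\cap\{u:u\preceq v\}$, where $U$ is an upper set containing $v$. Define

$$A_v=\max_{S\in\mathcal S_v}\frac{\sum_{u\in S}w_uZ_u}{\sum_{u\in S}w_u},\qquad \tau_v(c)=\int_c^\infty 2t\,P(X\le t<A_v)\,dt .$$

Neither the law of $A_v$ nor the function $\tau_v$ depends on $\theta$. Take $V=\{u:u\preceq v\}$ in (2.1). Since $\theta\le0$ on this set, and since $\{v\}\in\mathcal S_v$, we have

$$(2.2)\qquad \xi\le A_v,\qquad X\le A_v .$$

The *dual problem* is obtained by reversing the order and negating the data. It replaces $(X,\xi)$ by $(-X,-\xi)$. Quantities belonging to the dual problem, such as $\tau_v'$, carry a prime.

**Example 2.1** (Simple order on rows and columns). Let $\mathcal P$ be the $I\times J$ matrix order, and number rows and columns backwards from the cell $v$. The members of $\mathcal S_v$ are then Young diagrams with corner $v$. At most $n_k$ of them have $k$ cells, where $n_k$ is the number of partitions of $k$. We shall use the elementary bounds $n_k\le2^{k-1}$ and $n_k\le n_{k-1}+n_{k-2}$.

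We need three classical results.

(a) *Gaussian isoperimetry* (Borell [2], Sudakov and Tsirelson [18]). Let $L$ be a 1-Lipschitz function of a standard normal vector, with $P(L>0)=\Phi(\ell)$. Then $P(L>t)\le\Phi(\ell-t)$ for $t\ge0$, and $P(L>t)\ge\Phi(\ell-t)$ for $t\le0$.

(b) *Ehrhard's inequality* [7]. If $A$ is a convex function of a standard normal vector, then $\Phi^{-1}\{P(A\le t)\}$ is concave in $t$.

(c) *Spitzer's identity* [17]. Let $M=\sup_{k\ge0}(Y_1+\dots+Y_k)$, where the $Y_i$ are independent $N(-t,1)$ and $t>0$. The atom of $M$ at zero and the cumulants of $M$ are

$$(2.3)\qquad q=P(M=0)=\exp\Big\{-\sum_{k\ge1}\frac{\bar\Phi(t\sqrt k)}{k}\Big\},\qquad \kappa_j=\sum_{k\ge1}k^{j/2-1}E\{(Z-t\sqrt k)^+\}^j .$$

### 2.2. A sufficient condition for arbitrary order restrictions

**Theorem 2.1.** *Suppose that the design is balanced and that $v$ is comparable to some other element of $\mathcal P$. If*

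$$(2.4)\qquad \max\{\tau_v(0.6),\tau_v'(0.6)\}\le0.26,\qquad \max\{\tau_v(0.8),\tau_v'(0.8)\}\le0.15,$$

*then $E(\theta_v^*-\theta_v)^2<E(\hat\theta_v-\theta_v)^2$ for every isotonic $\theta$.*

*Proof.* We have $E(\xi^2-X^2)=\Delta+\Delta'$, where

$$(2.5)\qquad \Delta=E(\xi^2-X^2;\ \xi>X)=\int_{-\infty}^\infty2t\,P(X\le t<\xi)\,dt .$$

If $v$ is minimal, then $A_v=X$ and $\Delta=0$. By duality it is enough to show that $\Delta<0$ when $v$ is not minimal.

*Step 1 (The point below which the observation is raised).* Hold the other observations fixed and write $\xi=\xi(x)$ when $X=x$. By (2.1), this function is continuous and piecewise linear, and each piece is an average over a set containing $v$. Each piece is therefore either the identity or has slope in $(0,1/2]$. Hence $\xi$ is an increasing bijection of the real line, and $\xi(x)-x$ is nonincreasing.

For large $x$ we have $\xi(x)\le x$. Every lower set containing $v$ has at least two elements, so the choice $U=\mathcal P$ shows that $\xi(x)-x\to\infty$ as $x\to-\infty$. Thus there is a finite $L$ such that

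$$\{x:\xi(x)>x\}=(-\infty,L),\qquad \xi(L)=L .$$

The inverse function $T=\xi^{-1}$ has slope at least 2 on $(-\infty,L)$.

As a function of the other observations, $L$ is nondecreasing and commutes with the addition of a constant. It is therefore 1-Lipschitz for the maximum norm, and so for the Euclidean norm. It also follows that $P(L>0)=\Phi(\ell)$ for a finite $\ell$.

*Step 2 (A conditional bound).* Define

$$g(l)=E\Big\{X^2-\frac{(X+l)^2}{4};\,X<l\Big\}=\frac{(3-l^2)\Phi(l)-l\phi(l)}4,$$

$$\psi(a)=\int_{-\infty}^a2t\Phi(t)\,dt=(a^2-1)\Phi(a)+a\phi(a).$$

For $1/2\le c\le\infty$, let

$$\chi_c(l)=\begin{cases}-g(l),&l\le0,\\ \psi(\min\{\max(l,\tfrac12),c\}),&l>0.\end{cases}$$

Let $r(t)$ be the probability of $\{X\le t<\xi\}$ given the other observations. It equals $\Phi(t)-\Phi(T(t))$ for $t<L$ and is zero otherwise. We claim that

$$(2.6)\qquad \int_{-\infty}^c2t\,r(t)\,dt\le\chi_c(L).$$

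If $L\le0$, then $T(t)\le2t-L$ for $t<L$. The integral is then at most

$$\int_{-\infty}^L2t\{\Phi(t)-\Phi(2t-L)\}\,dt=-g(L).$$

If $L>0$, write $T(0)=-m$, where $m>0$. For $t<0$ we have $T(t)\le2t-m$, so

$$\int_{-\infty}^02t\,r(t)\,dt\le-\tfrac12+\tfrac14E\{(Z-m)^+\}^2\le\psi(0)+\tfrac14\bar\Phi(m).$$

The last inequality follows from $m\bar\Phi(m)\le\phi(m)$. For $0<t<a:=\min(L,c)$ we have $r(t)\le\Phi(t)-\bar\Phi(m)$. The left side of (2.6) is therefore at most

$$\psi(a)+(\tfrac14-a^2)\bar\Phi(m).$$

If $a\ge1/2$, this is at most $\psi(a)$. If $a<1/2$, it is at most $\psi(1/2)$, because $\bar\Phi(m)\le1/2\le\Phi(t)$ for $t\ge0$. This proves (2.6).

*Step 3 (Reduction to one parameter).* The function $g$ increases from 0 to $3/8$ on $(-\infty,0]$, and $\psi(1/2)>-3/8$. So $\chi_c$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. Applying (a) on each half-line gives

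$$E\chi_c(L)\le K_c(\ell):=E\chi_c(\ell+Z).$$

By (2.2), the part of (2.5) with $t>c$ is at most $\tau_v(c)$. Consequently, with $\tau_v(\infty)=0$,

$$(2.7)\qquad \Delta\le K_c(\ell)+\tau_v(c)\qquad\text{for every }c\in[\tfrac12,\infty].$$

Moreover,

$$\frac{1}{\phi(\ell)}\frac{dK_c}{d\ell}=\int e^{t\ell-t^2/2}\,d\chi_c(t)$$

is strictly increasing in $\ell$, since $t\,d\chi_c(t)$ is a nonzero positive measure. Thus in the interior of any interval, $K_c$ is strictly below the larger of its values, or limits, at the two ends.

*Step 4 (Choice of $c$).* To five decimals,

$$\psi(0.5)=-0.34256,\qquad \psi(0.6)=-0.26454,\qquad \psi(0.8)=-0.05198.$$

For $s\ge0$ the derivative of $g$ at $-s$ is $\{\phi(s)+s\bar\Phi(s)\}/2$, whose maximum is $0.253\ldots<0.26$. Hence

$$E\{g(\ell+Z);\ \ell+Z\le0\}\ge\gamma(\ell):=\int_0^{3/2}(\tfrac38-0.26s)\,\phi(s+\ell)\,ds,$$

and direct integration gives $\gamma(-\frac12)>0.1019$ and $\gamma(\frac12)>0.0668$. For finite $c$,

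$$K_c(\ell)\le-\gamma(\ell)+\psi(\tfrac12)\{\Phi(\ell)-\Phi(\ell-\tfrac12)\}+\psi(c)\Phi(\ell-\tfrac12).$$

This yields

$$K_{0.8}(-\tfrac12)<-0.161,\qquad K_{0.8}(\tfrac12)<-0.158,\qquad K_{0.6}(\tfrac12)<-0.264 .$$

Since $\psi(l)\le\psi(\frac12)+l^2-\frac14$ for $l\ge\frac12$, we also have

$$K_\infty(-\tfrac12)\le-\gamma(-\tfrac12)+\psi(\tfrac12)\bar\Phi(\tfrac12)+\bar\Phi(1)<-0.048 .$$

Finally, $K_\infty(-\infty)=0$ and $K_{0.6}(\infty)=\psi(0.6)<-0.264$.

Now apply (2.7) with $c=\infty$ if $\ell\le-\frac12$, with $c=0.8$ if $|\ell|<\frac12$, and with $c=0.6$ if $\ell\ge\frac12$. In each case (2.4) gives $\Delta<0$. □

**Remark 2.1.** The first condition in (2.4) resembles a necessary one. Take $\theta=0$ on $\{u:u\preceq v\}$ and let the remaining means tend to infinity together. Then $\xi\to A_v$, so domination requires $EA_v^2\le1$. The condition $\tau_v(0.6)\le0.26$ says that $E\max(A_v,0.6)^2\le0.9954\ldots$.

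### 2.3. Matrix valued parameters

For $t>0$, let $M$ and $q$ be as in (2.3). Put $p=1-q$, $\beta=q/(1+p)$ and $m_j=EM^j$, so that

$$m_1=\kappa_1,\qquad m_2=\kappa_2+\kappa_1^2,\qquad m_3=\kappa_3+3\kappa_1\kappa_2+\kappa_1^3.$$

Define

$$h_1=(1+p)m_1+\frac{\phi_0m_2}2,\qquad h_2=(1+p)m_2+2m_1^2+\frac{\phi_0m_3}3,$$

$$(2.8)\qquad \begin{aligned}d(t)={}&2\{\Phi(t)-q\}+p^2\{\phi_0t-\Phi(t)+\tfrac12\}\\&-\phi_0h_1\log(1-p^2)+\frac{h_2}{4\pi q}\Big(\frac{\pi^2}6-\beta+\frac{\beta^2}4\Big).\end{aligned}$$

**Lemma 2.1.** *For every cell $v$ of a balanced matrix and every $t>0$, we have $P(X\le t<A_v)\le d(t)$.*

*Proof.* Number the cells as in Example 2.1, put $Y_{ij}=Z_{ij}-t$, and extend this array to independent $N(-t,1)$ variables for all $i,j\ge1$. If $A_v>t$, some Young diagram has a positive $Y$-sum.

*Step 1 (Decomposition by the largest square).* A diagram consists of its largest corner square, called the Durfee square (cf. Andrews [1]), together with extensions of the rows and columns of that square. If the square has side $n$, the sum over the diagram is at most

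$$H_n=\sum_{i,j\le n}Y_{ij}+\sum_{i\le n}\ \sup_{k\ge n}\sum_{n<j\le k}Y_{ij}+\sum_{j\le n}\ \sup_{k\ge n}\sum_{n<i\le k}Y_{ij}.$$

Since $X\le A_v$, it follows that

$$(2.9)\qquad P(X\le t<A_v)\le P(H_1>0)-\bar\Phi(t)+\sum_{n\ge1}P(H_n\le0<H_{n+1}).$$

Let $N$ be the sum of independent copies of $Y_{11}$ and $M$. Removing the first step of the random walk shows that $N^+$ has the law of $M$. Thus $P(N>0)=E\Phi(M-t)=p$. The density of $N$ is at most $\phi_0$, so

$$(2.10)\qquad P(N^-\le s)\le p+\phi_0s,\qquad s\ge0 .$$

*Step 2 (The variable $H_1$).* We have $P(H_1>0)=E\Phi(M_1+M_2-t)$, where $M_1,M_2$ are independent copies of $M$. For $a,b\ge0$,

$$\Phi(a+b-t)-\Phi(a-t)-\Phi(b-t)+\Phi(-t)=\int_0^a\!\!\int_0^b(t-x-y)\phi(x+y-t)\,dy\,dx .$$

This vanishes unless $a,b>0$, and it is at most

$$\int_0^ts(t-s)\phi(s-t)\,ds=\phi_0t-\Phi(t)+\tfrac12.$$

Taking expectations shows that $P(H_1>0)-\bar\Phi(t)$ is at most the first line of (2.8).

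Next write $H_1=N+M$ with independent summands. Then

$$H_1^+=N^++(M-N^-)^+,\qquad (H_1^+)^2=(N^+)^2+2N^+M+\{(M-N^-)^+\}^2 .$$

For $x\ge0$, inequality (2.10) gives

$$E(x-N^-)^+\le px+\phi_0x^2/2,\qquad E\{(x-N^-)^+\}^2\le px^2+\phi_0x^3/3.$$

Therefore $EH_1^+\le h_1$ and $E(H_1^+)^2\le h_2$.

*Step 3 (Larger squares).* Write the $2n$ suprema in $H_n$ as $N_1^+,\dots,N_{2n}^+$, where $N_i$ is the corresponding supremum over $k\ge n+1$. Then

$$H_{n+1}=H_n-\sum_{i=1}^{2n}N_i^-+H,$$

where $H$ is the sum of $Y_{n+1,n+1}$ and the two suprema along row $n+1$ and column $n+1$. The $N_i$ have the law of $N$, and $H$ has the law of $H_1$. These variables and the sum over the $n\times n$ square use disjoint cells, so they are independent. The sum over the square has density at most $\phi_0/n$. Conditioning on the other variables gives

$$(2.11)\qquad P(H_n\le0<H_{n+1})\le\frac{\phi_0}n\,E\Big(H-\sum_{i=1}^{2n}N_i^-\Big)^+ .$$

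Put $b=q/\phi_0$. By (2.10), $N^-$ is stochastically larger than a variable that is zero with probability $p$ and otherwise uniform on $(0,b)$. If $R_1,\dots,R_k$ are uniform on $(0,b)$ and $x\ge0$, convexity gives

$$E(x-R_1-\dots-R_k)^+\le E(x-kR_1)^+\le \frac{x^2}{2kb}.$$

Let $B_n$ be binomial with parameters $2n$ and $q$. The expectation in (2.11) is then at most

$$p^{2n}h_1+\frac{\phi_0h_2}{2q}E(B_n^{-1};B_n\ge1).$$

Now $\sum_np^{2n}/n=-\log(1-p^2)$, and

$$\begin{aligned}\sum_{n\ge1}\frac{E(B_n^{-1};B_n\ge1)}n&=\int_0^1\sum_{n\ge1}\frac{(p+qs)^{2n}-p^{2n}}{ns}\,ds\\&=\int_0^1\frac{-\log(1-s)-\log(1+\beta s)}s\,ds\le\frac{\pi^2}6-\beta+\frac{\beta^2}4 .\end{aligned}$$

Since $\phi_0^2/2=1/(4\pi)$, the series in (2.9) is at most the second line of (2.8). □

Table 1 evaluates (2.8). Its entries are obtained from the geometrically convergent series (2.3), or from their expansions in Janssen and van Leeuwaarden [12].

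TABLE 1
*Quantities in (2.8). The last column is $d(t)$ rounded upward*

| $t$ | $q$ | $m_1$ | $m_2$ | $m_3$ | $\bar d(t)$ |
|---|---|---|---|---|---|
| 0.6 | 0.6000 | 0.3859 | 0.6786 | 1.7263 | 0.549 |
| 0.7 | 0.6615 | 0.2865 | 0.4391 | 0.9661 | 0.347 |
| 0.8 | 0.7149 | 0.2160 | 0.2951 | 0.5743 | 0.232 |
| 0.9 | 0.7609 | 0.1647 | 0.2038 | 0.3571 | 0.160 |
| 1.0 | 0.8005 | 0.1264 | 0.1436 | 0.2299 | 0.113 |
| 1.2 | 0.8633 | 0.0753 | 0.0743 | 0.1025 | 0.057 |
| 1.4 | 0.9084 | 0.0450 | 0.0397 | 0.0488 | 0.028 |
| 1.6 | 0.9400 | 0.0267 | 0.0215 | 0.0241 | 0.014 |
| 1.8 | 0.9617 | 0.0157 | 0.0117 | 0.0121 | 0.007 |
| 2.0 | 0.9763 | 0.0090 | 0.0063 | 0.0061 | 0.003 |

We can now prove the main theorem.

**Theorem 2.2.** *Let $\hat\theta_{ij}\sim N(\theta_{ij},\sigma^2)$ be independent, where $\theta$ is an $I\times J$ matrix with nondecreasing rows and columns and $IJ>1$. Then the RMLE satisfies $E(\theta^*_{ij}-\theta_{ij})^2<\sigma^2$ for all $i$ and $j$.*

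*Proof.* The dual of a matrix order is again a matrix order, so it suffices to verify the bounds on $\tau_v$ in (2.4). Let $F(t)=P(A_v\le t)$. Then $P(X\le t<A_v)=\Phi(t)-F(t)$. At each tabulated point, Lemma 2.1 gives

$$\Phi^{-1}\{F(t)\}\ge z_t:=\Phi^{-1}\{\Phi(t)-\bar d(t)\}.$$

Let $a<b$ be consecutive tabulated points and let $t=(1-s)a+sb$ with $0\le s\le1$. Since $A_v$ is a maximum of linear functions, (b) gives $F(t)\ge\Phi((1-s)z_a+sz_b)$. Comparing $\Phi$ with its chords, and using $|\Phi''|\le0.242$, we obtain

$$\Phi(t)-F(t)\le(1-s)\bar d(a)+s\bar d(b)+0.121\{(b-a)^2+\delta^2\}s(1-s)$$

for any $\delta\ge|z_b-z_a|$. We may take $\delta=0.71$ on $[0.6,0.7]$ and $\delta=0.37$ on $[0.7,0.8]$. For $a\ge0.8$ both $z_a$ and $z_b$ are positive. Since $\Phi$ is concave on the positive half-line, the inequality then holds with $\delta=0$.

Integrating, the contribution of $[a,b]$ to $\tau_v$ is at most

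$$\frac{b-a}3\{(2a+b)\bar d(a)+(a+2b)\bar d(b)\}+\frac{0.121}6(b^2-a^2)\{(b-a)^2+\delta^2\}.$$

Over $[0.6,0.8]$ the two terms total at most $0.1012$ and $0.0018$, respectively. Over $[0.8,2]$ they total at most $0.1414$ and $0.0025$.

For $t>2$ we use a union bound. Given the average of the errors over a diagram, $X$ is symmetric about that average. Hence

$$P(X\le t<A_v)\le\tfrac12\sum_{k\ge2}n_k\bar\Phi(t\sqrt k).$$

Using $t\bar\Phi(t\sqrt k)\le\phi(t\sqrt k)/\sqrt k$, we get

$$\tau_v(2)\le\sum_{k\ge2}\frac{2^{k-1}}k\,\bar\Phi(2\sqrt k)<0.0028 .$$

Therefore $\tau_v(0.8)<0.147$ and $\tau_v(0.6)<0.250$, and Theorem 2.1 applies. □

## 3. Coverage probabilities under order restrictions

We return to an arbitrary $\mathcal P$ with arbitrary positive weights. For $k>1$ and $c>0$, put

$$\rho_k(c)=\frac{\bar\Phi(c\sqrt k)}{2\bar\Phi(c)-\bar\Phi(c\sqrt k)},\qquad \lambda_v(c)=\sum_{S\in\mathcal S_v,\ S\ne\{v\}}\rho_{k(S)}(c),$$

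where $k(S)=\sum_{u\in S}w_u/w_v$. On the positive half-line, $x\phi(x)/\bar\Phi(x)$ increases and $e^{x^2/2}\bar\Phi(x)$ decreases. It follows that $\rho_k(c)$ decreases in $c$, and that

$$(3.1)\qquad \rho_k(c)\le e^{-(k-1)c^2/2},\qquad \rho_{k+1}(c)\le e^{-c^2/2}\rho_k(c).$$

**Theorem 3.1.** *Suppose that $v$ is comparable to some other element of $\mathcal P$, and that $\lambda_v(c)<1$ and $\lambda'_v(c)<1$. Then for every isotonic $\theta$,*

$$(3.2)\qquad P(|\theta_v^*-\theta_v|\le c/\sqrt{w_v})>2\Phi(c)-1 .$$

*In particular, (3.2) holds in each of the following cases:*

*(i) the order and weights are arbitrary, and $c$ exceeds a threshold that does not depend on $\theta$;*

*(ii) the design is balanced, every element has at most $D$ immediate predecessors and at most $D$ immediate successors, and $c\ge\sqrt{2\log(4D)}$;*

*(iii) $\mathcal P$ is a balanced matrix of any size and $c\ge1.28$.*

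*Proof.* We normalize as in Section 2.1. Neither $X$ nor $\xi$ has atoms, so

$$P(|\xi|>c)-P(|X|>c)=\Gamma+\Gamma',\qquad \Gamma=P(X\le c<\xi)-P(X\le-c<\xi).$$

If $v$ is minimal, then $\Gamma=0$. Otherwise $P(X\le-c<\xi)>0$, as is seen by taking all other observations large. It therefore suffices to prove

$$(3.3)\qquad P(X\le c<\xi)\le\lambda_v(c)\,P(X\le-c<\xi).$$

Under $Q_\mu$, let the $Y_u\sim N(\mu,1/w_u)$ be independent. Let $G$ be the event that the isotonic regression of $\theta+Y$ is positive at $v$. This event is increasing in $Y$. By translation equivariance,

$$P(X\le t<\xi)=Q_{-t}(G,\ Y_v\le0).$$

By (2.2), the event on the right is covered by the events

$$C_S=\Big\{Y_v\le0<\sum_{u\in S}w_uY_u\Big\},\qquad S\in\mathcal S_v,\ S\ne\{v\}.$$

Thus (3.3) follows by summation once we show, with $k=k(S)$, that

$$(3.4)\qquad Q_{-c}(G\cap C_S)\le\rho_k(c)\,Q_c(G\cap C_S).$$

Give the coordinates outside $S$ the mean $c$ on both sides. This can only increase the left side. The likelihood ratio of the two measures is then $e^{-2cW}$, where $W=\sum_{u\in S}w_uY_u$.

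We claim that $Q_c(G\mid W=s,\,Y_v\le0)$ is nondecreasing in $s$. This is a monotonicity property of the kind proved by Efron [6], and here it has a short proof. Under the conditioning,

$$Y_v=s/k+\eta,\qquad W-Y_v=(1-1/k)s-\eta,$$

where $\eta$ is $N(0,1-1/k)$ conditioned on $\eta\le-s/k$. Couple these laws by quantiles. Then $\eta$ is nonincreasing in $s$, so $W-Y_v$ is nondecreasing. So is $Y_v$, because normal laws truncated to $(-\infty,0]$ have monotone likelihood ratio in the mean. The other coordinates in $S$ equal $(W-Y_v)/(k-1)$ plus residuals independent of $(W,Y_v)$. Thus all coordinates can be coupled monotonically, which proves the claim.

An increasing and a decreasing function of $W$ have nonpositive covariance. Applying this under $Q_c(\,\cdot\mid C_S)$ gives

$$Q_{-c}(G\cap C_S)\le\frac{Q_{-c}(C_S)}{Q_c(C_S)}\,Q_c(G\cap C_S).$$

Let $\bar Z$ be the weighted average of the errors over $S$. Since $X$ is conditionally symmetric about $\bar Z$,

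$$a:=Q_{-c}(C_S)=P(X\le c<\bar Z)\le\tfrac12\bar\Phi(c\sqrt k).$$

Also,

$$Q_c(C_S)=P(\bar Z<c\le X)=\bar\Phi(c)-\bar\Phi(c\sqrt k)+a.$$

The ratio increases with $a$, so it is at most $\rho_k(c)$. This proves (3.4), and hence (3.2).

Case (i) follows from (3.1), since $\mathcal S_v$ is finite.

In case (ii), every element of $S\in\mathcal S_v$ can be reached from $v$ within $S$ by passing to immediate predecessors. The number of such sets of size $k$ is therefore at most the number of $k$-vertex subtrees of the $D$-ary tree that contain its root. This number is

$$\frac1k\binom{Dk}{k-1}\le\frac{(eD)^{k-1}}k.$$

By (3.1), $\lambda_v(c)\le\sum_{k\ge2}(e/4)^{k-1}/k<0.68$. The same bound holds for the dual.

In case (iii), both $\lambda_v(c)$ and $\lambda_v'(c)$ are at most $\sum_{k\ge2}n_k\rho_k(1.28)$. For $k=2,\dots,11$ the partition numbers are $2,3,5,7,11,15,22,30,42,56$. The corresponding terms, rounded upward, are

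$$0.425,\ 0.214,\ 0.135,\ 0.075,\ 0.048,\ 0.027,\ 0.017,\ 0.010,\ 0.006,\ 0.004 .$$

Since $n_{12}=77$, Example 2.1 gives $n_k\le56(1.62)^{k-11}$ for $k\ge11$. By (3.1), the terms with $k\ge12$ total at most $0.004\sum_{j\ge1}0.72^j<0.011$. The whole sum is less than $0.98$. □

**Remark 3.1.** Theorems 2.2 and 3.1(iii) extend to an incomplete matrix, provided that every cell lying between two observed cells is observed. The members of $\mathcal S_v$ are still Young diagrams, so the conclusions hold at each cell comparable to another. An example is a two-drug study that omits the highest dose combinations.

**Remark 3.2.** Both theorems also hold for the block max-min and min-max estimators of Fokianos et al. [8] and Deng and Zhang [4], which use only rectangles in (2.1). These estimators are monotone and translation equivariant, and each linear piece is an average over a set containing $v$. They satisfy (2.2) and its dual, and $L$ is finite at every nonminimal cell. The proofs use no other property of the estimator.

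## 4. Illustration

Three examples show why the hypotheses are needed. In each, $\theta=0$ and $v$ is the greatest element, so that $\xi=A_v$.

**Example 4.1** (Proportional but unbalanced designs). Teoh et al. [19] showed that their algorithm stops after one pass when the weights have rank 1. That condition is not sufficient for the RMLE to improve every cell.

Take an $(m+1)\times(m+1)$ matrix with $w_{ij}=a_ia_j$, where $a=(\epsilon,\dots,\epsilon,1)$, and fix $t>0$. Using only the last row and column, we see that $\xi>t$ whenever $X-t+M_1+M_2>0$. Here $M_1,M_2$ are distributed as the maxima of two independent Brownian motions with drift $-t$, observed at times $0,\epsilon,\dots,m\epsilon$. As $\epsilon\to0$ and $m\epsilon\to\infty$, they converge in law to independent exponential variables $e_1,e_2$ of rate $2t$. Direct integration gives $P(X+e_1>t)=2\bar\Phi(t)$. Therefore

$$\liminf P(\xi>t)\ge P(X+e_1+e_2>t)>P(|X|>t).$$

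Thus at any prescribed confidence level, some rank 1 design loses coverage. Multiplying by $2t$, integrating and applying Fatou's lemma also gives $\liminf E\xi^2>1$.

**Example 4.2** (Low confidence levels). In a balanced matrix let $I,J\to\infty$. Let $M_1,M_2$ be independent copies of $M$ in (2.3), with $t=c$. Again using only the last row and column, and then the log-concavity of $\Phi$, we get

$$\limsup P(|\xi|\le c)\le E\Phi(c-M_1-M_2)\le\frac{\{E\Phi(c-M)\}^2}{\Phi(c)}=\frac{q^2}{\Phi(c)}.$$

At $c=0.3$ the right side is below $0.206$, whereas $2\Phi(c)-1>0.235$. Hence Kelly's theorem, which covers all levels, is false for large balanced matrices.

**Example 4.3** (Many neighbors). This is the phenomenon found by Lee [15] and Hwang and Peddada [11]. Suppose the design is balanced and $v$ has $D$ immediate predecessors. For each fixed $j$, $\xi$ is at least the average of $X$ and the $j$ largest of their errors. For every $\epsilon>0$ it follows that

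$$P\{\xi>(1-\epsilon)\sqrt{2\log D}\}\to1\qquad\text{as }D\to\infty.$$

The threshold in Theorem 3.1(ii) is thus asymptotically sharp, including its leading constant. The top cell of a $D$-way array has $D$ immediate predecessors, so Theorem 2.2 cannot extend to arrays with arbitrarily many factors.

## 5. Discussion

We have shown that Lee's theorem extends from a simple order to all balanced matrices with simply ordered rows and columns. Kelly's theorem does not extend in full, but it does so at all confidence levels of 80% or more. In these designs the failures known for the tree order give no reason to prefer the sample means to the RMLE, even for a corner cell of a very large matrix. Theorem 2.2 does not require $\sigma$ to be known, since the RMLE does not involve it. The intervals of Section 3 have fixed width.

Our results do not cover the one-pass estimator of Teoh et al. [19], which can differ from the RMLE. For the data with rows $(0,1)$ and $(1,0)$, it estimates the last cell by $3/4$, while the RMLE gives $2/3$. We do not know whether that estimator improves every cell of every balanced matrix. We also leave open the case of three-way arrays, for which Theorem 2.1 provides a sufficient condition that involves no unknown parameters.
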